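# A Multiplier-Free Proof of the Convergence Rates of DRSOM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that the Dimension-Reduced Second-Order Method (DRSOM) of Zhang, Ge, He, Jiang, Jiang and Ye needs $O(\epsilon^{-3/2})$ iterations to approximately satisfy the first-order condition, together with the second-order condition in its search subspace. The original proof rests on the primal-dual characterization of global solutions of the trust-region subproblem. Ours replaces it by two identities involving the model values at $s$ and $-s$. The hypotheses and the constants of the original analysis are unchanged. The local quadratic rate and the guarantee for a corrector step follow in a few more lines.

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be twice differentiable, not necessarily convex, with $f_{\inf}:=\inf f>-\infty$. The problem of interest is

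$$\min_{x\in\mathbb R^n} f(x).$$

We look for a point at which the gradient has norm $O(\epsilon)$ and the curvature along a search subspace is at least $-O(\sqrt\epsilon)$.

When the subspace is all of $\mathbb R^n$, cubic regularization finds such a point in $O(\epsilon^{-3/2})$ iterations [12]. Trust-region methods achieve the same order, with a fixed radius [17, 10, 14] or an adaptive one [4, 3]. Zhang et al. [18] introduced DRSOM, which restricts the trust region to the span of the gradient and the momentum. Their main theorem [18, Theorem 2] states that the fixed-radius bound survives this restriction under an approximate Hessian assumption. Our purpose is to simplify the proof of that theorem.

### 1.1. Related Work

The analysis in [18] follows the fixed-radius argument of Ye [17] and Luenberger and Ye [10]. A compact full-space version appears in Shen et al. [14, Theorem 3.1]. This argument starts from the theorem of Gay [6] and Moré and Sorensen [11]: a global minimizer $d$ of $g^Ts+\frac12s^THs$ over $\|s\|\le\Delta$ has a multiplier $\lambda\ge0$ with

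$$(H+\lambda I)d=-g,\qquad H+\lambda I\succeq0,\qquad \lambda(\Delta-\|d\|)=0. \tag{1}$$

A large $\lambda$ then gives descent, and a small $\lambda$ gives approximate stationarity. The semidefinite condition in (1) goes beyond the usual second-order necessary condition, which on the boundary covers only tangent directions, so it needs a proof of its own. The adaptive analyses in [3, 15] also rely on (1). Later subspace methods obtain the same rate for different algorithms, using cubic regularization [16] or a homogenized model in random subspaces [9].

Several ideas used below are known. The optimal model decrease over a ball serves as an optimality measure in Cartis, Gould and Toint [1]. That it controls negative curvature is the classical eigenpoint estimate [2]. Our bound on the model gradient is a primal form of the standard estimate that the model decreases by at least $\frac12\lambda\Delta^2$, and comparing $d$ with $-d$ to get $g^Td\le0$ is folklore. In a related spirit, Hamad and Hinder [8] weigh the decrease against the gradient at the new point, and Gratton and Toint [7] analyze regularization in general norms using necessary conditions only. We keep the fixed radius and the telescoping count of [17, 10]. What we add is the observation that these primal comparisons give the whole theorem, with no loss in any constant.

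### 1.2. Our Contribution

- We prove the global theorem from Taylor's inequalities and one elementary lemma. This lemma and the short proof of Theorem 1 replace a chain of five lemmas in [18]: the characterization (1), the lifting to a full-dimensional subproblem, the model reduction, and the cases of large and small multipliers. Since (1) is never used, the proof also simplifies the full-space argument.
- We treat an arbitrary radius. The radius of [18] gives exactly the constants proved there. A possibly smaller radius gives $\|\nabla f\|\le\epsilon$ with no constant factor, and an example shows that some such adjustment is necessary.
- We derive the local quadratic rate [18, Theorem 3] without auxiliary Newton steps and without assuming that the iterates converge. We also show that a corrector step removes the Hessian assumption.

Section 2 describes the method and proves the lemma. Section 3 contains the convergence results.

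## 2. The Fixed-Radius DRSOM

### 2.1. Notations and Assumptions

Norms are Euclidean for vectors and spectral for matrices. We write $g_k=\nabla f(x_k)$, $H_k=\nabla^2f(x_k)$ and $d_k=x_k-x_{k-1}$, with $d_0$ arbitrary. The smoothness hypothesis is that of [18].

**Assumption 1.** There are $L,M>0$ such that $\nabla f$ is $L$-Lipschitz and $\nabla^2f$ is $M$-Lipschitz on $\mathbb R^n$.

The constant $L$ enters only the local analysis. We need the usual Taylor bounds [12, Lemma 1].

**Lemma 1.** *Under Assumption 1, for all $x,s\in\mathbb R^n$,*

$$\|\nabla f(x+s)-\nabla f(x)-\nabla^2f(x)s\|\le\tfrac M2\|s\|^2, \tag{2}$$

$$f(x+s)\le f(x)+\nabla f(x)^Ts+\tfrac12s^T\nabla^2f(x)s+\tfrac M6\|s\|^3. \tag{3}$$

*Proof.* The vector in (2) equals $\int_0^1[\nabla^2f(x+ts)-\nabla^2f(x)]s\,dt$, which gives (2). For (3), apply (2) to $ts$, take the inner product of the vector with $s$, and integrate over $t\in[0,1]$. ∎

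### 2.2. Overview of the Algorithm

Fix a radius $\Delta>0$. At iteration $k\ge0$, let $\mathcal L_k=\operatorname{span}\{g_k,d_k\}$ and define

$$q_k(s)=g_k^Ts+\tfrac12s^TH_ks,\qquad B_k=\{s\in\mathcal L_k:\|s\|\le\Delta\}.$$

The method takes

$$d_{k+1}\in\operatorname*{argmin}_{s\in B_k}q_k(s),\qquad x_{k+1}=x_k+d_{k+1}. \tag{4}$$

Substituting $s=-\alpha^1g_k+\alpha^2d_k$ turns (4) into the two-dimensional stepsize problem of [18]. As in the fixed-radius analysis there, every step is accepted.

From now on, $\mathcal L_k$ may be any subspace containing $g_k$. Let $P_k$ be the orthogonal projector onto it, written $V_kV_k^T$ in [18]. We denote the predicted decrease and the model gradient at the step by

$$\delta_k=-q_k(d_{k+1})\ge0,\qquad r_k=\nabla q_k(d_{k+1})=g_k+H_kd_{k+1}.$$

### 2.3. Preliminaries of DRSOM

The predicted decrease controls both the slope and the negative curvature of the model in the subspace.

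**Lemma 2 (Reflection).** *Every step (4) satisfies*

$$\|P_kr_k\|\le\frac{2\delta_k}{\Delta},\qquad P_kH_kP_k\succeq-\frac{2\delta_k}{\Delta^2}I.$$

*Proof.* Drop the indices, writing $d=d_{k+1}$, and let $s\in B$. Since $d$ minimizes $q$ over the convex set $B$, we have $r^T(s-d)\ge0$. Since $B=-B$ and $q\ge-\delta$ on $B$,

$$r^Ts\ \ge\ r^Td=\tfrac32q(d)+\tfrac12q(-d)\ \ge\ -2\delta, \tag{5}$$

$$s^THs=q(s)+q(-s)\ \ge\ -2\delta. \tag{6}$$

Both equalities follow by expanding $q$. Now take $s=\Delta Pu$, where $u$ ranges over the unit vectors of $\mathbb R^n$. ∎

## 3. Convergence Results

Assumption 1 is in force throughout this section.

### 3.1. Global Convergence Rate

The remaining hypothesis of [18] concerns the projected Hessian.

**Assumption 2.** There is $C\ge0$ such that, for every $k$,

$$\|(H_k-P_kH_kP_k)d_{k+1}\|\le C\|d_{k+1}\|^2.$$

Because $P_k$ fixes both $d_{k+1}$ and $g_k$, this inequality says precisely that

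$$\|(I-P_k)r_k\|=\|(I-P_k)H_kd_{k+1}\|\le C\|d_{k+1}\|^2. \tag{7}$$

**Theorem 1.** *Let $k$ be the first index with $\delta_k\le M\Delta^3/4$. This index exists, and*

$$k\le\frac{12\,(f(x_0)-f_{\inf})}{M\Delta^3}.$$

*If (7) holds at this index, in particular under Assumption 2, then*

$$\|g_{k+1}\|\le(M+C)\Delta^2,\qquad P_kH_{k+1}P_k\succeq-\tfrac32M\Delta\,I.$$

*Proof.* By (3), every iteration $j$ with $\delta_j>M\Delta^3/4$ satisfies

$$f(x_j)-f(x_{j+1})\ge\delta_j-\tfrac M6\Delta^3\ge\tfrac M{12}\Delta^3.$$

Summing over the initial run of such iterations and using $f\ge f_{\inf}$ shows that $k$ exists and obeys the stated bound.

At this index, $2\delta_k/\Delta^2\le M\Delta/2$. Applying (2), Lemma 2 and (7) to the three terms below gives

$$\|g_{k+1}\|\le\|g_{k+1}-r_k\|+\|P_kr_k\|+\|(I-P_k)r_k\|\le\left(\tfrac M2+\tfrac M2+C\right)\Delta^2.$$

Finally, $\|H_{k+1}-H_k\|\le M\Delta$ and Lemma 2 give

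$$P_kH_{k+1}P_k\succeq P_kH_kP_k-M\Delta I\succeq-\tfrac32M\Delta I.\qquad∎$$

Substituting the radius yields the main theorem of [18].

**Corollary 1.** *Suppose Assumption 2 holds, and let $\epsilon>0$.*

*(a) If $\Delta=2\sqrt\epsilon/M$, then for some $k\le\frac32M^2(f(x_0)-f_{\inf})\epsilon^{-3/2}$,*

$$\|g_{k+1}\|\le\Big(\frac4M+\frac{4C}{M^2}\Big)\epsilon,\qquad P_kH_{k+1}P_k\succeq-3\sqrt\epsilon\,I.$$

*(b) If $\Delta=\sqrt\epsilon\,\min\{2/M,\,(M+C)^{-1/2}\}$, then $\|g_{k+1}\|\le\epsilon$ and $P_kH_{k+1}P_k\succeq-3\sqrt\epsilon\,I$ for some*

$$k\le\max\Big\{\frac32M^2,\ \frac{12(M+C)^{3/2}}{M}\Big\}\,(f(x_0)-f_{\inf})\,\epsilon^{-3/2}.$$

**Remark 1.** All three bounds in (a) are exactly those established in [18, Section 3.2]. The theorem there refers to the condition $\|\nabla f\|\le\epsilon$, but its proof gives this only up to the factor displayed in (a).

With the radius $\Delta=2\sqrt\epsilon/M$, that factor cannot be replaced by $1$ in general. Take $n=1$, $0<M<1$ and $a=\Delta/2$, and define $f$ by

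$$f(0)=f'(0)=0,\qquad f''(x)=\tfrac12Ma+M\max\{a-|x|,0\}.$$

This function is strongly convex and satisfies Assumption 1. Moreover, $f'(\pm a)=\pm Ma^2$ and $f''(\pm a)=Ma/2$. At $\pm a$ the subspace is $\mathbb R$, so (7) holds with $C=0$. The Newton step $\mp2a$ is feasible and therefore solves (4). Starting from $x_0=a$, the iterates alternate between $a$ and $-a$, and $|g_k|=\epsilon/M>\epsilon$ for all $k$. One must therefore either keep a constant factor, as in (a), or adjust the radius, as in (b).

### 3.2. Local Convergence Rate

Near a nondegenerate minimizer the radius constraint is inactive, so (7) bounds the entire Newton residual $r_k$. The rest is the standard argument for inexact Newton methods [5, 13].

**Theorem 2.** *Suppose Assumption 2 holds, $\nabla f(x^\ast)=0$ and $\nabla^2f(x^\ast)\succeq\mu I$ with $\mu>0$. Set*

$$e_k=\|x_k-x^\ast\|,\qquad \kappa=\frac M\mu+\frac{8CL^2}{\mu^3},\qquad R=\min\Big\{\frac{\mu\Delta}{2L},\frac1{2\kappa}\Big\}.$$

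*If $e_k<R$, then $e_{k+1}\le\kappa e_k^2\le e_k/2$. Hence, once some $e_k<R$, the iterates converge quadratically to $x^\ast$.*

*Proof.* Write $d=d_{k+1}$. Since $e_k<1/(2\kappa)\le\mu/(2M)$, we have $H_k\succeq\frac\mu2I$. The first inequality of (5) with $s=0$ gives $r_k^Td\le0$, so

$$\tfrac\mu2\|d\|^2\le d^TH_kd\le-g_k^Td\le Le_k\|d\|.$$

Thus $\|d\|\le2Le_k/\mu<\Delta$. The minimizer $d$ lies in the relative interior of $B_k$, so $P_kr_k=0$, and (7) gives $\|r_k\|\le4CL^2e_k^2/\mu^2$. Next,

$$H_k(x_{k+1}-x^\ast)=r_k-\big[g_k+H_k(x^\ast-x_k)\big],$$

and the bracket has norm at most $\frac M2e_k^2$ by (2). Therefore

$$\tfrac\mu2e_{k+1}\le\Big(\frac{4CL^2}{\mu^2}+\frac M2\Big)e_k^2,$$

which is $e_{k+1}\le\kappa e_k^2$. Since $\kappa e_k\le\frac12$, the remaining claims follow by induction. ∎

### 3.3. A Corrector Step

Theorem 1 uses (7) at a single iteration, and that iteration can be recognized from $\delta_k$. This lets us run the corrector of [18] with the predicted decrease as its trigger. Choose any $C\ge0$, and insert the following loop before $x_k$ is updated in (4).

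> **Corrector.** While $\delta_k\le M\Delta^3/4$ and (7) fails, replace $\mathcal L_k$ by $\mathcal L_k+\operatorname{span}\{H_kd_{k+1}\}$ and recompute $d_{k+1}$ and $\delta_k$ on the enlarged subspace.

**Lemma 3.** *The corrector stops after at most $n-1$ enlargements. With it, Theorem 1 and Corollary 1 hold without Assumption 2. So does Theorem 2, with $R$ replaced by $\min\{R,\,M\Delta^2/(4L)\}$.*

*Proof.* If (7) fails, then $d_{k+1}\ne0$ and $H_kd_{k+1}\notin\mathcal L_k$. The dimension of $\mathcal L_k$ is then at least one and increases by one. This can happen at most $n-1$ times.

On exit, the step has the form (4) for a subspace containing $g_k$, and (7) holds whenever $\delta_k\le M\Delta^3/4$. This is all that Theorem 1 requires.

In the smaller neighborhood of $x^\ast$ we have $H_k\succeq0$, so $\delta_k\le-g_k^Td_{k+1}\le Le_k\Delta\le M\Delta^3/4$. Hence (7) holds on exit, and the proof of Theorem 2 applies. ∎

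**Remark 2.** In [18], the radius is $\Delta=2\sqrt\epsilon/M$, and (7) is required only when the multiplier satisfies $\lambda_k\le\sqrt\epsilon$. Our proof covers this weaker hypothesis too. Indeed, a multiplier obeys $P_kr_k=-\lambda_kd_{k+1}$ and $\lambda_k\|d_{k+1}\|=\lambda_k\Delta$, so Lemma 2 gives $\lambda_k\le2\delta_k/\Delta^2$. At the index of Theorem 1, this is at most $M\Delta/2=\sqrt\epsilon$. That index may come later than the first one with $\lambda_k\le\sqrt\epsilon$, but it satisfies the same worst-case bound.

## 4. Conclusion

The $O(\epsilon^{-3/2})$ bound for DRSOM follows from the size of the predicted decrease alone. When it is large, Taylor's inequality gives descent. When it is small, (5) and (6) give approximate first- and second-order optimality in the subspace, and (7) controls the gradient outside it. The inequalities (5) and (6) use only that the trust region is convex and symmetric about the origin, so they remain valid for balls of any norm.

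## References

[1] C. Cartis, N. I. M. Gould and Ph. L. Toint. Second-order optimality and beyond: characterization and evaluation complexity in convexly constrained nonlinear optimization. *Found. Comput. Math.* 18 (2018), 1073–1107.

[2] A. R. Conn, N. I. M. Gould and Ph. L. Toint. *Trust-Region Methods.* SIAM, 2000.

[3] F. E. Curtis, D. P. Robinson, C. W. Royer and S. J. Wright. Trust-region Newton-CG with strong second-order complexity guarantees for nonconvex optimization. *SIAM J. Optim.* 31 (2021), 518–544.

[4] F. E. Curtis, D. P. Robinson and M. Samadi. A trust region algorithm with a worst-case iteration complexity of $O(\epsilon^{-3/2})$ for nonconvex optimization. *Math. Program.* 162 (2017), 1–32.

[5] R. S. Dembo, S. C. Eisenstat and T. Steihaug. Inexact Newton methods. *SIAM J. Numer. Anal.* 19 (1982), 400–408.

[6] D. M. Gay. Computing optimal locally constrained steps. *SIAM J. Sci. Stat. Comput.* 2 (1981), 186–197.

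[7] S. Gratton and Ph. L. Toint. Adaptive regularization minimization algorithms with non-smooth norms and Euclidean curvature. arXiv:2105.07765, 2021.

[8] F. Hamad and O. Hinder. A consistently adaptive trust-region method. *NeurIPS*, 2022. arXiv:2408.01874.

[9] R. Higuchi, P.-L. Poirion and A. Takeda. Improving convergence guarantees of random subspace second-order algorithm for nonconvex optimization. *ICLR*, 2025. arXiv:2406.14337.

[10] D. G. Luenberger and Y. Ye. *Linear and Nonlinear Programming*, 5th ed. Springer, 2021.

[11] J. J. Moré and D. C. Sorensen. Computing a trust region step. *SIAM J. Sci. Stat. Comput.* 4 (1983), 553–572.

[12] Yu. Nesterov and B. T. Polyak. Cubic regularization of Newton method and its global performance. *Math. Program.* 108 (2006), 177–205.

[13] J. Nocedal and S. J. Wright. *Numerical Optimization*, 2nd ed. Springer, 2006.

[14] Z. Shen, P. Zhou, C. Fang and A. Ribeiro. A stochastic trust region method for non-convex minimization. arXiv:1903.01540, 2019.

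[15] C. Sirotenko. On the universality of simple trust-region algorithms. arXiv:2607.19647, 2026.

[16] T. Tang, K.-C. Toh, N. Xiao and Y. Ye. A Riemannian dimension-reduced second order method with application in sensor network localization. arXiv:2304.10092, 2023.

[17] Y. Ye. Lecture notes on second-order optimization algorithms. Stanford University, 2005. As cited in [18].

[18] C. Zhang, D. Ge, C. He, B. Jiang, Y. Jiang and Y. Ye. DRSOM: A dimension reduced second-order method. arXiv:2208.00208, 2022.
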